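# The Price of a Bounded History Stack in Batch-online Koopman Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-online Koopman identifiers reuse a history stack of at most $p$ past regressors in $\mathbb R^d$. This paper studies how closely a stack maintained online can match the full data record. The measure is distortion: the largest factor by which a parameter error can look smaller on the stack than on all past samples. In hindsight, $d$ samples achieve distortion $d$. For deterministic online rules on arbitrary real streams, the optimal distortion is shown to be $\exp(\Theta(d/\ln p))$ whenever $d^{C}\le p\le e^{cd}$, where $c$ and $C$ are absolute constants. Stacks of size $O(d)$ have distortion $e^{\Omega(d)}$. The lower bound $\exp(\Omega(d/\ln p))$ extends to memories that keep $p$ regressor-dependent linear combinations of the measurements. For the smallest eigenvalue in the rank condition, the optimal loss against the best stack in hindsight is also $\exp(\Theta(d/\ln p))$ when $d^C\le p\le e^{c\sqrt d}$. This loss already occurs for a stable scalar linear system with $d-1$ input channels. The hard streams are extremely ill-conditioned, and the upper bound concerns storage rather than running time.

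## 1 Introduction

Once a library of observables is fixed, identifying a Koopman model is a linear regression problem. Concurrent learning (Chowdhary and Johnson, 2010) solves it without persistent excitation by replaying a small stack of recorded samples. Mazouchi, Nageshrao and Modares (2021) combine such a stack with a discontinuous gradient flow. Under a rank condition on the stack, they obtain finite-time convergence for exact models and an ultimate bound in the presence of approximation error. They also use the error on stored samples to score candidate libraries.

The rank condition needs only $d$ samples, where $d$ is the regressor dimension. Robustness, however, depends on how rich those samples are. Remark 4 of that paper therefore suggests refreshing the stack when this raises the smallest eigenvalue, in the spirit of Chowdhary and Johnson (2011). It is natural to ask how much a better recording rule could achieve. In particular, can a stack whose size depends only on $d$ stay nearly as informative as the best stack in hindsight?

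The closest results come from streaming geometry. Kernels (Agarwal et al., 2004) can be maintained with storage independent of the stream length (Chan, 2006; Agarwal and Yu, 2007; Zarrabi-Zadeh, 2011), but that storage is at least exponential in $d$. Woodruff and Yasuda (2022) keep $O(d\ln(t\kappa))$ of $t$ samples with distortion $O(\sqrt{d\ln(t\kappa)})$, where $\kappa$ is an online condition number. Neither $t$ nor $\kappa$ is bounded by the dimension. Wang et al. (2026) remove the stream length from the number of memory words for $\ell_q$ embeddings with finite $q$ and bounded integer data, whereas bounded approximation errors lead to $q=\infty$.

On the negative side, losses polynomial in $d$ are known for streaming width (Agarwal and Sharathkumar, 2015) and for composable experimental designs (Indyk et al., 2020). Makarychev et al. (2024) show that a dependence on conditioning is necessary for monotone ellipsoidal algorithms. To the author's knowledge, no earlier result excludes a stack of polynomial size and polynomial distortion when stored samples may be replaced.

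This paper excludes it for deterministic rules and finds the order of the optimal exponent.

- Every deterministic rule with $p\ge d$ slots has distortion at least $\frac14\exp(cd/\ln(2p/d))$. A bound $\frac12\exp(cd/\ln(2p))$ holds for linear memories, a class that includes recursive least squares (Theorem 1).
- For $p\ge d^C$, a hierarchical rule achieves distortion $\exp(Cd/\ln p)$ on every stream (Theorem 2).
- Up to squaring and a factor $O(p)$, both stack bounds carry over to the smallest eigenvalue of the filtered and normalized regressors (Theorem 3).

The lower bound starts from the familiar device of hiding one of many almost orthogonal vectors (Agarwal and Sharathkumar, 2015). Giliberti et al. (2026) arrange such vectors in a tree to obtain a sharp constant for enclosing balls. The new step here is to reuse the same coordinates for many hard substreams, so that the losses multiply while the dimensions only add. The upper bound uses pairwise pivoting (see Sorensen, 1985), the planar doubling method of Chan (2006), and coarse polytope approximation in the spirit of Barvinok (2014). Its new ingredient is a composition principle that turns a rule in dimension $k+1$ into a rule in dimension $Lk$.

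Section 2 collects geometric tools, and Section 3 formulates the recording problem. Section 4 proves the two bounds. Section 5 applies them to the rank condition, and Section 6 lists what remains open.

**Notation.** The symbols $c,C$ denote positive absolute constants that may change between statements, and $\|\cdot\|$ is the Euclidean norm. The *mass* of a linear combination is the sum of the absolute values of its coefficients. The set of combinations of elements of $X$ with mass at most one is $[X]$. We write $N_X(w)=\sup_{x\in[X]}|w^\top x|$ and identify $w$ with the functional $x\mapsto w^\top x$. A *body* in a subspace $F$ is a compact symmetric convex set with nonempty interior in $F$.

## 2 Preliminaries

Three standard facts are used.

- For compact $X$ and $Y$, one has $X\subseteq\rho[Y]$ if and only if $N_X\le\rho N_Y$.
- (Hahn–Banach.) If $H$ is compact, symmetric and convex, and $H\cap F$ is a body in $F$, then each $\phi\in F^*$ has an extension $w$ with $N_H(w)=N_{H\cap F}(\phi)$.
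- (Auerbach.) Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Consequently, each $n$-dimensional subspace is the range of a projection of norm at most $n$.

**Lemma 1.** *Let $Z\subseteq Z'$ be bodies in a space of dimension at most $m$, and let $R\ge2$. If $Z'\not\subseteq RZ$, then $\ln(\operatorname{vol}Z'/\operatorname{vol}Z)\ge\frac12e^{-3m/R}$.*

**Proof.** Take $y\in Z'\setminus RZ$ and $s=2/(R+1)$. The set $sy+(1-s)Z$ lies in $Z'$. It misses $Z$ because $sR-(1-s)=1$. The volume ratio is therefore at least $1+(1-s)^m\ge1+e^{-3m/R}$. ∎

The next lemma allows two seminorms to be compared on a limited family of subspaces.

**Lemma 2.** *Let $Z$ be a body in a nonzero subspace $F\subseteq\mathbb R^m$. Choose parameters in one of two ways:*

1. *$R=2$, $\;0<\epsilon\le\frac12$, $\;\tau=\frac{1+\epsilon}{1-\epsilon}$, $\;Q=(5/\epsilon)^m$;*
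2. *$R\ge2$, $\;\epsilon=\frac12$, $\;\tau=2R^2+1$, $\;Q=2m^2e^{3m/R}$.*

*There is a nonempty set $\Phi\subset F^*$ with $|\Phi|\le Q$ and the following property. Let $H$ be compact, symmetric and convex with $Z\subseteq H\cap F\subseteq RZ$. If a seminorm $N$ satisfies $N(w)\le N_H(w)$ whenever $w|_F$ is a (possibly zero) multiple of an element of $\Phi$, then $N\le\tau N_H$.*

**Proof.** Put $Z^\circ=\{\phi\in F^*:N_Z(\phi)\le1\}$. If $N_H(w)\le1$, then $w|_F\in Z^\circ$.

In case 1, let $\Phi$ be an $\epsilon/2$-net of $Z^\circ$ for the norm $N_Z$, of size at most $(1+4/\epsilon)^m$. The seminorm $N$ vanishes on the kernel of $N_H$, so $\tau_0=\sup\{N(w):N_H(w)\le1\}$ is finite. Given $N_H(w)\le1$, choose $\phi\in\Phi$ nearest to $w|_F$ and extend $w|_F-\phi$ to $w'$ with $N_H(w')\le\epsilon$. Then
$$N(w)\le N_H(w-w')+N(w')\le1+\epsilon+\epsilon\tau_0,$$
which gives $\tau_0\le\tau$.

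In case 2, start with an Auerbach basis $\Phi$ for $N_Z$, so that $Z^\circ\subseteq m[\Phi]$. Add points of $Z^\circ\setminus R[\Phi]$ as long as any exist. By Lemma 1, there are at most $2m\ln m\cdot e^{3m/R}$ additions, so $|\Phi|\le Q$. Given $N_H(w)\le1$, write $w|_F=\sum\alpha_i\phi_i$ with mass at most $R$. Extend each $\phi_i$ to $w_i$ with $N_H(w_i)\le R$. The functional $w-\sum\alpha_iw_i$ vanishes on $F$, and hence $N(w)\le R^2+(1+R^2)$. ∎

**Lemma 3.** *Let $K\subset\mathbb R^m$ be compact, symmetric and convex. Suppose that $X\subseteq K$ and $X\subseteq E+\eta K$ for a subspace $E$ of dimension at most $j+k$. Let $B_F$ be an ellipsoidal body in a $j$-dimensional subspace $F$ such that*
$$\zeta K\cap F\subseteq B_F\subseteq[X],\qquad 0<\zeta\le1 .$$
*If $\theta=5m^2\eta/\zeta\le1$, then $X\subseteq E'+F+\theta K$ for a subspace $E'$ of dimension at most $k$.*

**Proof.** Work in $\operatorname{span}K$, with the norm $\|\cdot\|_K$ whose unit ball is $K$, and intersect $E$ with this space. Approximating a $B_F$-orthonormal basis of $F$ by vectors of $E$ gives a linear map $\Gamma:F\to E$ with
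$$\|\Gamma g-g\|_K\le\nu\|g\|_K,\qquad\nu=m\eta/\zeta\le1/5 .$$
In particular, $\|g\|_K\le2\|\Gamma g\|_K$. Let $\Pi$ project $E$ onto $\Gamma F$ with norm at most $m$, and put $E'=\ker\Pi$. Then $\dim E'\le k$.

For $x\in X$, choose $e\in E$ with $\|x-e\|_K\le\eta$, and write $\Pi e=\Gamma g$. Since $\|e\|_K\le2$, we have $\|g\|_K\le4m$. Thus $\|x-(e-\Pi e)-g\|_K\le\eta+4m\nu\le\theta$. ∎

## 3 Problem Formulation

Consider a lifted model $\dot\xi=A\xi+B\Psi(u)+\mathcal P$, where $\Psi$ is known and $\mathcal P$ is a bounded approximation error. Following Mazouchi et al. (2021), fix $a>0$ and define
$$\dot h=-ah+\begin{bmatrix}\xi\\ \Psi(u)\end{bmatrix},\qquad \dot l=-al+\xi,\qquad \bar h=\frac{h}{1+\|h\|^2+\|l\|^2}\in\mathbb R^d, \tag{1}$$
with $h(0)=0$ and $l(0)=0$. Let $x_1,x_2,\dots$ be the values of $\bar h$ at the sampling instants. Each row $\Sigma^\top$ of $[A,B]$ satisfies
$$y_t=\Sigma^\top x_t+e_t,\qquad |e_t|\le\bar e, \tag{2}$$
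where $y_t$ is computed from measurements. In Sections 3 and 4 the stream $(x_t)$ is arbitrary. Write $K_t=[\{x_1,\dots,x_t\}]$.

**Definition 1.** A *recording rule* with $p$ slots chooses, as a deterministic function of $x_1,\dots,x_t$, a stack $S_t\subseteq S_{t-1}\cup\{x_t\}$ of at most $p$ samples, with $S_0=\emptyset$. Samples are distinguished by their indices. The rule has *distortion* $\rho\ge1$ if $N_{K_t}\le\rho N_{S_t}$ for all streams and all $t$. The infimum of achievable distortions is $\rho(d,p)$.

**Remark 1.** Two parameter vectors that differ by $w$ disagree by $N_{S_t}(w)$ on the stack and by $N_{K_t}(w)$ on the whole record. Under distortion $\rho$, any estimate that fits the stored measurements within $\bar e$ has error at most $2\rho\bar e$ at every past regressor. In hindsight, a basis of maximum volume among the samples has distortion at most $d$, by Cramer's rule.

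An identifier may also store combinations of measurements.

**Definition 2.** A *linear memory* of size $p$ chooses, as a deterministic function of $x_1,\dots,x_t$, a subspace $\mathcal M_t\subseteq\mathcal M_{t-1}\times\mathbb R\subseteq\mathbb R^t$ of dimension at most $p$. It retains $\sum_s\alpha_sy_s$ for $\alpha\in\mathcal M_t$. Its distortion is defined as above, with $S_t$ replaced by
$$M_t=\Big\{\sum\nolimits_s\alpha_sx_s:\ \alpha\in\mathcal M_t,\ \|\alpha\|_1\le1\Big\}.$$

**Remark 2.** A stack is a linear memory whose subspaces are coordinate subspaces. Recursive least squares, with any regressor-dependent weighting or forgetting, is a linear memory of size $d$. By Hahn–Banach, $N_{M_t}(w)\le\bar e$ holds exactly when admissible errors in (2) can make $\Sigma$ produce the same memory contents as the error-free parameter $\Sigma+w$. No estimator can then separate the two, even if it knows all past regressors.

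The rank condition of the identifier requires positivity of
$$\lambda(S)=\lambda_{\min}\Big(\sum\nolimits_{x\in S}xx^\top\Big).$$

**Problem 1 (Optimal history stack).** Determine $\rho(d,p)$, and determine how far $\lambda(S_t)$ must fall below its best value over all sets of $p$ past samples.

**Remark 3.** Accepting a replacement only when it strictly raises $\lambda(S)$ gives no finite guarantee. If a full stack has a repeated smallest eigenvalue, no single replacement raises it, however informative the later data are. Such failures of local search are known in experimental design (Madan et al., 2019).

## 4 Main Result

### 4.1 Lower Bound for Stacks and Linear Memories

For $J\ge2$, $0<\nu<1$ and $k\ge4\nu^{-2}\ln J$, there are unit vectors $q_1,\dots,q_J\in\mathbb R^k$ with
$$|q_i^\top q_{i'}|\le\nu\qquad(i\ne i'). \tag{3}$$
Indeed, a pair of normalized random sign vectors violates (3) with probability at most $2e^{-k\nu^2/2}$, and a union bound applies. The next lemma places $J$ streams in one space at the cost of only $k$ extra coordinates.

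**Lemma 4.** *Fix unit vectors $q_1,\dots,q_J\in\mathbb R^k$, $D\ge1$ and $0<\beta\le1$. Suppose that $J$ blocks of vectors $z_{i,s}$ in the unit ball of $\mathbb R^n$ arrive in order. At the end of block $i$, a vector $w_i\in\mathbb R^n$ with $\|w_i\|\le D$ is revealed.*

*Each block can be sent into the unit ball of $\mathbb R^{n+k}$, by a linear map fixed before the block starts, so that the images $x_{i,s}$ have the following property. For every $I\le J$ there is a vector $w$, with norm bounded in terms of $J,D,\beta$ only, such that*
$$\big|w^\top x_{i,s}-(q_I^\top q_i)\,w_i^\top z_{i,s}\big|\le\beta\quad\text{for all }i,s. \tag{4}$$

**Proof.** Put $r=\beta/(2D)$. Define linear maps $V_i:\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ by
$$V_1(v,q)=v,\qquad V_{i+1}(v,q)=\frac{V_i(v,q)-(q^\top q_i)w_i}{r}.$$
For $i\le J$, their norms are at most $D'=(2D/r)^J$. Set $x_{i,s}=V_i^\top z_{i,s}/D'$.

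Given $I$, define $v_{J+1}=0$ and $v_i=(q_I^\top q_i)w_i+rv_{i+1}$. Then $\|v_i\|\le2D$ and $V_i(v_1,q_I)=v_i$. For $w=D'(v_1,q_I)$ we get $w^\top x_{i,s}=v_i^\top z_{i,s}$. Since $r\|v_{i+1}\|\le\beta$, (4) follows. ∎

**Theorem 1.**

*(a) There is an absolute constant $c_0>0$ with the following property. For $p\ge d\ge2$ and every recording rule with $p$ slots, there are a finite stream in the unit ball of $\mathbb R^d$ and a vector $w$ with $N_{K_t}(w)>0$ and*
$$N_{K_t}(w)\ge\rho_0(d,p)\,N_{S_t}(w),\qquad \rho_0(d,p)=\frac14\exp\Big(\frac{c_0d}{\ln(2p/d)}\Big).$$

*(b) Let $\omega\ge2$ and $L\ge0$ be integers with $d\ge1+L\lceil36\omega^2\ln(3\omega p)\rceil$. Every linear memory of size $p$ has distortion at least $\omega^L$ on some stream of length $(3\omega p)^L$. In particular, its distortion is at least $\frac12\exp(cd/\ln(2p))$.*

**Proof.** Both parts use induction on $L$, in dimension $1+Lk$. The induction produces a stream in the unit ball and a *witness* $w$ with $N_{K_t}(w)\ge1$, whose norm is bounded independently of the rule or memory. For $L=0$, take $x_1=w=1$.

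For the inductive step, generate $J$ blocks through Lemma 4. Once the earlier blocks are fixed, the samples stored from block $i$ form a recording rule for the stream $(z_{i,s})_s$. Likewise, the projection of $\mathcal M_t$ onto the coordinates of that block is a linear memory of size at most $p$. Choose the block and its witness $w_i$ by the induction hypothesis. After the block ends, its stored samples, or its projected subspace, can only shrink.

*Part (b).* Take $\nu=1/(3\omega)$, $J=3\omega p$ and $k=\lceil4\nu^{-2}\ln J\rceil$ in (3). The inductive claim is $N_{M_t}(w)\le\omega^{-L}$. Put $\delta=\omega^{-(L-1)}$ and $\beta=\nu\delta/4$.

Write $\alpha^{(i)}$ for the part of $\alpha$ in block $i$. Let $(b_j)$ be an Auerbach basis of the final space $(\mathcal M_t,\|\cdot\|_1)$. Since $\sum_i\sum_j\|b_j^{(i)}\|_1\le p$, some block $I$ has $\sum_j\|b_j^{(I)}\|_1\le p/J=\nu$. Hence $\|\alpha^{(I)}\|_1\le\nu$ for all $\alpha\in\mathcal M_t$ with $\|\alpha\|_1\le1$. For these $\alpha$, the induction hypothesis, (3) and (4) give
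$$\Big|\sum_{i,s}\alpha_{i,s}\,w^\top x_{i,s}\Big|\le\delta\|\alpha^{(I)}\|_1+\nu\delta\sum_{i\ne I}\|\alpha^{(i)}\|_1+\beta\le\tfrac94\nu\delta .$$
Block $I$ gives $N_{K_t}(w)\ge1-\beta\ge\frac34$. Thus $\frac43w$ is a witness with bound $3\nu\delta=\omega^{-L}$. The stream has length $J^L$. The last assertion follows by taking $\omega=2$ and $L$ maximal.

*Part (a).* Take $b=\lceil400(p/d)^2\rceil$, $J=b+1$, $\nu=\frac12$ and $k=\lceil16\ln J\rceil$. The inductive claim is that, for every $\kappa>1$, one can arrange
$$N_{S_t}(w)\le\kappa\,2^{p'/b-L}, \tag{5}$$
where $p'$ is the largest number of samples stored simultaneously on the constructed stream.

Apply the hypothesis with some $\kappa'\in(1,\kappa)$, and choose $\beta\in(0,1)$ with $(\kappa'+2^L\beta)/(1-\beta)\le\kappa$. Let $p_i\le p'$ be the largest number of samples of block $i$ stored simultaneously. Every sample of that block in the final stack satisfies $|w_i^\top z_{i,s}|\le\kappa'2^{p_i/b-L+1}$.

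If some block has no sample in the final stack, let $I$ be that block. Otherwise, each of the first $b$ blocks occupied a slot throughout the last block. In that case $p_J\le p'-b$, and we take $I=J$. All blocks other than $I$ are damped by a factor of at least two in (4). In either case,
$$N_{S_t}(w)\le\kappa'2^{p'/b-L}+\beta,\qquad N_{K_t}(w)\ge1-\beta .$$
Dividing $w$ by $1-\beta$ proves (5).

Finally, take $\kappa=2$ and $L=\lfloor(d-1)/k\rfloor\ge d/k-1$. We have $k\le97+32\ln(p/d)\le200p/d$, and so $p/b\le d/(2k)$. The ratio obtained is at least $2^{d/(2k)-2}$, with $k=O(\ln(2p/d))$. ∎

**Remark 4.** For $p=d^{O(1)}$ and fixed $L$, part (b) forces distortion of order $(d/\ln d)^{L/2}$ with a stream of polynomial length. The streams are extremely ill-conditioned, because each block changes the scale. This is consistent with Woodruff and Yasuda (2022), whose stack must grow with the logarithm of the condition number.

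### 4.2 Base Recording Rules

The upper bound uses the following version of Gaussian elimination with pairwise pivoting. It acts on formal linear combinations of samples in $\mathbb R^n$. For such a combination $r$, let $r(j)$ be the $j$-th coordinate of its value.

The procedure holds pivots $v_1,\dots,v_n$, initially zero. A new sample $r$ passes through stages $j=1,\dots,n$. At stage $j$, exchange $r$ and $v_j$ if $|r(j)|>2|v_j(j)|$. Then replace $r$ by $r-\alpha v_j$, where $\alpha=r(j)/v_j(j)$ and $0/0=0$. The final $r$ has value zero and is called a *residual*.

**Lemma 5.** *The following hold at all times.*

1. *Each pivot has mass at most $3^n$, and the nonzero pivots have linearly independent values.*
2. *Each sample is a formal combination, of mass at most $5^n$, of the current pivots and the residuals produced so far.*
3. *Each residual is a formal combination, of mass at most $2n+1$, of the arriving sample and the pivots held just before its arrival.*

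*In particular, for the set $X$ of samples seen, one can maintain an ellipsoid $B$ with*
$$B\subseteq[X]\subseteq30^nB. \tag{6}$$

**Proof.** Always $|\alpha|\le2$, and $|\alpha|\le\frac12$ after an exchange. By induction, the inputs and the pivot of stage $j$ have mass at most $3^{j-1}$. The nonzero pivots form a triangular system. This proves the first claim. Measured in terms of the arriving sample and the old pivots, each stage adds at most two to the mass of $r$, which proves the third.

A displaced pivot equals an output of its stage plus $\alpha$ times its successor, with $|\alpha|\le\frac12$. Every past or present pivot is therefore a combination of mass at most two of the present pivot and the outputs of that stage. Every input is then such a combination of mass at most five. Iterating over the stages proves the second claim.

For (6), declare the values of the nonzero pivots, multiplied by $6^{-n}$, to be an orthonormal basis for $B$. ∎

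The first use of this procedure is to transfer any rule to streams that are only approximately low-dimensional. The approximating subspace may move, yet the error does not grow with time.

**Lemma 6.** *Suppose that a rule in $\mathbb R^n$ has $P$ slots and distortion $\rho$. Let samples $x_t\in\mathbb R^m$ arrive together with symmetric convex sets $T_t$. Assume that $x_1,\dots,x_t$ lie in $\operatorname{span}T_t$, and also in $E_t+T_t$ for some subspace $E_t$ of dimension at most $n$. Then one can maintain a stack of $P$ slots with*
$$\{x_1,\dots,x_t\}\subseteq\rho[S_t]+2\rho\,90^n\,[T_1\cup\dots\cup T_t].$$

**Proof.** We assign a surrogate $z_t\in\mathbb R^n$ to each $x_t$ and run the elimination on the surrogates. Every formal combination then has a surrogate value and a true value. Begin with $n$ dummy samples whose surrogates are the standard basis and whose true values are zero. From then on, the surrogate values $v_j$ of the pivots form a basis. Denote their true values by $\hat v_j$.

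When $x_t$ arrives, the $n+1$ vectors $x_t,\hat v_1,\dots,\hat v_n$ lie in $E_t+3^nT_t$. Some combination of them with mass one therefore lies in $3^nT_t$. All these vectors belong to $\operatorname{span}T_t$, so a small perturbation gives coefficients of mass one with
$$c_0\ne0,\qquad c_0x_t+\sum\nolimits_jc_j\hat v_j\in2\cdot3^nT_t .$$
Choose any such coefficients and set $z_t=-\sum_jc_jv_j/c_0$.

Up to scale, this is the only linear relation among $z_t,v_1,\dots,v_n$. By Lemma 5(3), the new residual has true value in $2(2n+1)3^nT_t$.

Now take a formal combination of mass $\mu$ with surrogate value zero, and expand it by Lemma 5(2). The pivot coefficients vanish, by independence. Since $2(2n+1)15^n\le90^n$, its true value lies in $\mu\,90^n[T_1\cup\dots\cup T_t]$.

Run the given rule on $z_1,z_2,\dots$ and store the corresponding $x_s$. Each $z_s$ is a combination of stored surrogates of mass at most $\rho$. This is a relation of mass at most $2\rho$, and the previous paragraph applies. ∎

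The recursion starts from a planar rule, obtained by the method of Chan (2006).

**Lemma 7.** *For $0<\epsilon\le\frac12$, there is a rule in $\mathbb R^2$ with distortion $e^\epsilon$ and $O(\epsilon^{-2})$ slots.*

**Proof.** Put $\beta=\epsilon/8$ and ignore zero samples. A period starts with a sample $v$, its leader. The first sample of norm greater than $2\|v\|$ leads the next period. Write the samples of a period as $sv+s'v^\perp$, with $|s|\le2$. Divide $[-2,2]$ into $\lceil4/\beta\rceil$ equal intervals. For each interval of $s$, keep the samples with the largest and smallest $s'$. Every sample of the period is a convex combination of two kept samples plus a vector in $\beta K_t$.

Retire a period when it is $\lceil\log_2(2/\beta)\rceil$ periods old. If $v$ is the current leader, its kept samples $x$ satisfy $\|x\|\le\beta\|v\|$. Eliminating the coordinate in which $v$ has the largest modulus gives $x=\hat x+\alpha v$, with $\hat x$ on a coordinate axis and $|\alpha|\le\sqrt2\beta$. For each axis, keep only the retired sample whose $\hat x$ is longest.

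Every sample retired in this way lies in $[S_t]+2\sqrt2\beta K_t$. Hence $K_t\subseteq[S_t]+4\beta K_t$, and the distortion is at most $(1-4\beta)^{-1}\le e^\epsilon$. ∎

### 4.3 Hierarchical Recording Rule

**Proposition 1.** *Suppose that a rule in $\mathbb R^{k+1}$, $k\ge1$, has $P$ slots and distortion $\rho$. Let $L\ge2$ and $m=Lk$. Take $R,\epsilon,\tau,Q$ from either case of Lemma 2, and put $\sigma=(1+\epsilon)\tau\rho$. Then there is a rule in $\mathbb R^m$ with distortion $\sigma^L$ and at most*
$$C\,m^5e^{3m/R}\ln(2\sigma/\epsilon)\,QP$$
*slots. Here $\sigma\le e^{4\epsilon}\rho$ in case 1, and $\sigma\le4R^2\rho$ in case 2.*

The rule has $L$ levels, and level $\ell$ sees data of approximate dimension $\ell k$. As long as its older data remain significant in $(\ell-1)k$ directions, only $k$ directions are free, and the smaller rule can handle them. Once that fails, the older data have approximate dimension $(\ell-1)k$ and move down one level.

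**Proof.** *Construction.* Put $\gamma=90^m$. By (6), maintain an ellipsoid $G_t$ with $K_t\subseteq G_t\subseteq\gamma K_t$, updated as soon as $x_t$ arrives. Define
$$\delta=\frac1{2\gamma\sigma^L},\qquad\theta=\eta_1=\frac{\epsilon\delta}{2\gamma^2},\qquad\zeta_\ell=\frac{\eta_{\ell-1}}{\gamma^3},\qquad\eta_\ell=\frac{\theta\zeta_\ell}{5m^2}\quad(2\le\ell\le L).$$
Then $\ln(1/(\delta\zeta_\ell))=O(m^2\ln(2\sigma/\epsilon))$.

Input samples enter level $L$. The stack $S_t$ consists of all samples held by the levels. Let $X^\ell$ be the set of samples that level $\ell$ has received so far. Level 1 runs Lemma 6 with $n=k+1$ and $T=\theta G_t$.

Fix $\ell\ge2$, and write $j=(\ell-1)k$ and $\zeta=\zeta_\ell$. This level works in epochs, which are divided into phases, which are divided into rounds.

- At the start of an *epoch*, let $X_0$ denote the current $X^\ell$. Use (6) to fix an ellipsoid with $B\subseteq[X_0]\subseteq\gamma B$, and put $U=\operatorname{span}B$. Unit vectors and orthogonality refer to $B$ throughout the epoch.
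- A *phase* starts, provided $\dim U>j$, by choosing a $j$-dimensional subspace $F\subseteq U$ and setting $Z=\delta B\cap F$.
- A *round* starts by taking $\Phi$ from Lemma 2 for the current $Z$. For each $\phi\in\Phi$, it opens a fresh copy of the rule of Lemma 6, with $n=k+1$.

To *freeze* a sample is to keep it at this level until it is passed down.

> **Algorithm 1: level $\ell$ receives a sample $x$ at input time $t$.**
>
> 1. If $\dim U\le j$, freeze $x$. Pass all samples frozen during the previous epoch to level $\ell-1$. Start a new epoch.
> 2. Otherwise, if $F$ contains a unit vector $g\in\zeta G_t$, freeze $x$ and the samples held by the copies. Close the copies, replace $U$ by $U\cap g^\perp$, and start a new phase if $\dim U>j$.
> 3. Otherwise, feed $x$ to each copy, with $T=\ker\phi+\theta G_t$. Let $Y$ be the set of samples now held by the copies, and put $H=[Y\cup Z\cup\delta G_t]$. If $H\cap F\not\subseteq RZ$, freeze $x$ and the samples that the copies held just before $x$. In that case also close the copies, replace $Z$ by $H\cap F$, and start a new round.

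*Approximate dimension.* We claim that, at all times,
$$X^\ell\subseteq E+\eta_\ell K_t\quad\text{for some subspace $E$ with }\dim E\le\ell k. \tag{7}$$
This is trivial for $\ell=L$. When an epoch of level $\ell$ ends, everything passed down so far belongs to the set $X_0$ of that epoch. The vectors $g$ removed from $U$ are orthonormal and lie in $\zeta\gamma K_t$. Therefore
$$X_0\subseteq\gamma B\subseteq U+\sqrt m\,\gamma^2\zeta K_t\subseteq U+\eta_{\ell-1}K_t,\qquad\dim U\le j.$$
Since $K_t$ only grows, this proves (7) for level $\ell-1$. In particular, Lemma 6 applies at level 1.

Whenever step 3 is reached,
$$\zeta K_t\cap F\subseteq B\cap F\subseteq[X^\ell]. \tag{8}$$
Lemma 3 and (7) give $X^\ell\subseteq E'+F+\theta K_t$ with $\dim E'\le k$. The subspace $\ker\phi$ has codimension at most one in $F$. Every copy thus satisfies the hypothesis of Lemma 6.

*Storage.* Let $\mathcal F$ be the set of samples frozen at level $\ell$ so far, including those passed down. When step 3 replaces $Z$, all of $Y$ is frozen. By induction,
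$$Z\subseteq[\mathcal F\cup\delta\gamma K_t]\subseteq K_t. \tag{9}$$
By (8) and (9), during a phase $Z$ grows from $\delta B\cap F$ and stays inside $\zeta^{-1}B\cap F$. Lemma 1 bounds the number of rounds in a phase by
$$1+2e^{3m/R}\,m\ln(1/(\delta\zeta)).$$
A round accounts for at most $QP+1$ samples, and an epoch has at most $m$ phases. Each of the $L\le m$ levels holds samples from at most two epochs. Multiplying these bounds gives the stated storage.

*Distortion.* Suppose that step 3 is executed and the round does not end. Then $Z\subseteq H\cap F\subseteq RZ$. Let $X'$ be the set of samples received in this round. If $w|_F$ is a multiple of $\phi\in\Phi$, then $w$ vanishes on $\ker\phi$, and Lemma 6 gives
$$N_{X'}(w)\le\rho N_Y(w)+2\rho\gamma^2\theta N_{K_t}(w)\le(1+\epsilon)\rho N_H(w).$$
Lemma 2 now yields $X'\subseteq\sigma H$.

When the next sample reaches this level, either this conclusion is renewed, or $Y$ and that sample are frozen. Frozen samples are still held or belong to $X^{\ell-1}$. Together with (9), this shows that
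$$N_{X^\ell}\le\sigma\max\{N_{S_t},\,N_{X^{\ell-1}},\,\delta\gamma N_{K_t}\}.$$
For $\ell=1$, Lemma 6 gives the same inequality without the middle term. Iterating from $\ell=L$ gives
$$N_{K_t}\le\max\{\sigma^LN_{S_t},\ \tfrac12N_{K_t}\},$$
and hence $N_{K_t}\le\sigma^LN_{S_t}$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for $d\ge2$ and $p\ge d^C$, some recording rule with $p$ slots has distortion $\exp(Cd/\ln p)$. Consequently,*
$$\ln\rho(d,p)=\Theta\Big(\frac d{\ln p}\Big)\qquad\text{for } d^C\le p\le e^{cd}.$$

**Proof.** Fix $\Lambda=2^I\ge\max\{2,\ln d\}$. We construct a rule with $e^{O(\Lambda)}$ slots and distortion $e^{O(d/\Lambda)}$. First we build rules in dimensions $m_i=2^i+2$, for $0\le i\le2I$, with $P_i$ slots and distortion $e^{f_i}$.

Put $\epsilon_i=\frac12 4^{i-I}$. Apply Lemma 7 and then case 1 of Proposition 1, both with $\epsilon_0$, taking $k=1$ and $L=3$. This gives $f_0\le15\epsilon_0$ and $\ln P_0=O(I)$.

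For $i\ge1$, apply Proposition 1 with $L=2$ and $k=m_{i-1}-1$. Use case 1 with $\epsilon=\epsilon_i$ if $i\le I$, and case 2 with $R=4^{i-I}$ if $i>I$. Then
$$\frac{f_i}{2^i}-\frac{f_{i-1}}{2^{i-1}}\le\begin{cases}4\cdot2^{i-2I},&i\le I,\\ C(i-I)\,2^{-i},&i>I.\end{cases}$$
These increments sum to $O(2^{-I})$, so $f_i=O(2^i/\Lambda)$. The storage bound gives
$$\ln\frac{P_i}{P_{i-1}}\le\begin{cases}C\big(2^i(I-i+1)+I\big),&i\le I,\\ C\big(2^{2I-i}+I\big),&i>I.\end{cases}$$
Thus $\ln P_i=O(\Lambda+I^2)=O(\Lambda)$ for all $i\le2I$.

If $d\le\Lambda^2+2$, use the least $i$ with $m_i\ge d$, for which $2^i\le2d$. Otherwise, apply case 2 once more to the rule with index $2I$, taking
$$k=\Lambda^2+1,\qquad L=\lceil d/k\rceil,\qquad R=m=Lk\le2d.$$
Since $\Lambda\ge\ln d$, the storage remains $e^{O(\Lambda)}$ and $\ln\sigma=O(\Lambda)$. The logarithm of the distortion is $L\ln\sigma=O(d/\Lambda)$.

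For $p\ge d^C$ with $C$ large, we may take $\Lambda$ to be a power of two comparable to a small multiple of $\ln p$. This proves the upper bound. The matching lower bound is Theorem 1(a). ∎

**Remark 5.** The lower bound allows a rule to consult all past regressors when deciding what to keep. The rule constructed here does not need that freedom. Its auxiliary data are described by a number of reals that is bounded independently of the stream. It uses exact arithmetic, and no bound on its running time is claimed.

## 5 Example

We now return to the rank condition and the filters (1). For $d\ge4$, consider
$$\dot\xi=-\xi+u_1,\qquad\xi(0)=0,\qquad\Psi(u)=u\in\mathbb R^{d-1}. \tag{10}$$
The model is exact, but the identifier does not know that the coefficients of $u_2,\dots,u_{d-1}$ vanish. A *continuous-time rule* acts causally and deterministically on all measured signals. It may record at any instant, but it cannot recover a past sample that it does not hold.

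**Theorem 3.**

*(a) Let $d\ge2$ and $p\ge d^C$. For any stream and any set $S^*$ of at most $p$ past samples, the rule of Theorem 2 satisfies*
$$\lambda(S^*)\le p\,e^{2Cd/\ln p}\,\lambda(S_t).$$

*(b) Let $p\ge d\ge4$. For every continuous-time rule with $p$ slots, there is a piecewise smooth input to (10), on a finite interval, with the following property. Some set $S^*$ of $d$ samples taken at half-integer instants has $\lambda(S^*)>0$, and the final stack $S$ satisfies*
$$\lambda(S^*)\ge\frac{\rho_0(d-2,p)^2}{2p}\,\lambda(S).$$

*Hence the optimal worst-case eigenvalue ratio on sampled streams is $\exp(\Theta(d/\ln p))$ for $d^C\le p\le e^{c\sqrt d}$. It is at least $e^{\Omega(d)}$ for $d\le p=O(d)$.*

**Proof.** For a rule with distortion $\rho$ and every $w$,
$$\sum_{x\in S^*}(w^\top x)^2\le pN_{K_t}(w)^2\le p\rho^2\sum_{x\in S_t}(w^\top x)^2 .$$
This proves (a).

For (b), let $W$ be the span of the last $d-2$ coordinate vectors. First consider the step input $u=(1,0,\dots,0)$ applied from rest. It gives $h=(l,g,0,\dots,0)$, where $\dot g=-ag+1$. Since $\xi$ is strictly increasing, $l<\xi g$ at positive times, so $l/g$ is strictly increasing. The regressors at times $\frac12$ and $\frac32$ therefore span $W^\perp$. Fix $0<\mu\le\frac14$ such that the sum of their outer products is at least $\mu^2I$ on $W^\perp$.

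While $u_1=0$ from the start, we have $h\in W$ and $\bar h=h/(1+\|h\|^2)$. This map is a diffeomorphism from the open unit ball of $W$ onto the open ball of radius $\frac12$. Every smooth path of $\bar h$ in the latter ball, starting at zero, is thus realized by taking the remaining inputs from $\dot h+ah$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes near the endpoints and has $\chi(\frac12)=1$. Present a vector $x_s$ in the unit ball of $W$ as the pulse
$$\bar h(s-1+r)=\tfrac\mu2\,\chi(r)\,x_s,\qquad 0\le r\le1 .$$
Regard $x_s$ as stored if some instant in $(s-1,s]$ is stored. This defines a recording rule in $W$ with $p$ slots. Play the stream of Theorem 1(a) against it, and normalize the resulting $w\in W$ to unit length. Some pulse peak $x^*$ then has $\alpha=|w^\top x^*|>0$, while every stored regressor satisfies $|w^\top\bar h|\le\alpha/\rho_0$, where $\rho_0=\rho_0(d-2,p)$.

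Next apply $d-3$ pulses whose peaks are $\mu$ times an orthonormal basis of $W\cap w^\perp$. Finish with the step input for two time units. All new regressors are orthogonal to $w$, so $\lambda(S)\le p\alpha^2/\rho_0^2$.

Let $S^*$ consist of $x^*$, the $d-3$ new peaks, and the two step samples. Write a unit vector as $v=bw+v'$ with $v'\perp w$. Since $\alpha\le\|x^*\|\le\mu/2$,
$$\sum_{x\in S^*}(v^\top x)^2\ge\frac{b^2\alpha^2}2-\frac{\mu^2}4\|v'\|^2+\mu^2\|v'\|^2\ge\frac{\alpha^2}2 .$$
This proves (b). In both ranges of the last assertion, the factor $p$ is absorbed into the exponent. ∎

## 6 Conclusion

A history stack of size $d$ is enough for the rank condition, but no deterministic stack of polynomial size stays within a polynomial factor of hindsight on all streams. For $d^C\le p\le e^{cd}$, the optimal distortion is $\exp(\Theta(d/\ln p))$. Storing linear combinations of measurements does not improve the order of this exponent.

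Three questions remain open. The upper bound does not cover $d\le p<d^C$. The lower bound does not cover randomized rules facing a stream fixed in advance. Finally, the dynamical example uses many input channels, and the loss for single-input systems is not determined.
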